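\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Rem}{Remark}
\newtheorem{Fact}{Fact}

\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\hS}{\widehat{S}}

\begin{document}
\title{Range Control of Partially Observed Fuzzy Discrete Event Systems: The Exact Limit of Computable Accuracy for Every Continuous t-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fuzzy supervisor may disable an event to any degree. When the degrees met along a string are combined by the minimum, Cao and Ying solved the problem of keeping a partially observed system between a required and a legal fuzzy language. This paper determines how much of their solution survives when the degrees are combined by an arbitrary continuous t-norm. Let $\Delta$ be the greatest length of an interval containing no idempotent of the t-norm. We prove that the problem is decidable with additive tolerance $\tau$, for finite-state data over every fixed finite set of grades, if and only if $\tau\geq\Delta$. For the product and \L ukasiewicz t-norms, $\Delta=1$ and no nontrivial approximation is possible. For instance, no algorithm can distinguish the case where required strings can be kept at grade at least $0.99$ and illegal strings at most $0.01$ from the case where even the bounds $0.01$ and $0.99$, respectively, cannot be met. This holds for one supervisor and a crisp one-state plant with three events, and it carries over to probabilistic supervisors with pointwise specifications. Finite-state supervisors can fall short of general ones by the same margin. In contrast, every positive tolerance is decidable if the number of occurrences of unobservable controllable events in a string is bounded.
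\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{upervisory} control of discrete event systems (DES), initiated by Ramadge and Wonham \cite{RW87}, restricts the strings of events that a plant generates by disabling some of the events. A designer seldom prescribes the controlled behavior exactly. The usual specification is a range: some behavior is required, some is legal, and anything in between is acceptable. For prefix-closed regular languages this range problem is decidable even if the supervisor sees only part of the events \cite{LW88}, and maximally permissive solutions can be constructed \cite{YL17}.

To describe systems with imprecise dynamics, Lin and Ying \cite{LY02} introduced fuzzy DES, in which each string carries a grade in $[0,1]$. Their supervisory control under full observation was developed by Cao and Ying \cite{CY05} and by Qiu \cite{Q05}. The characteristic feature of this theory is that an event may be disabled partially. Cao and Ying \cite{CY06} then treated partial observation. They characterized the achievable fuzzy languages and showed that there is a least achievable language above the required one. The range problem is solvable precisely when this least language is legal.

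In \cite{CY06}, the degrees to which the events of a string are enabled are combined by the minimum. Restraining a string a hundred times is therefore no different from restraining it once. In other graded models the effects accumulate. Grades are multiplied in the max-product automata of \cite{LY02}, and so are the enabling probabilities of a randomized supervisor. For probabilistic DES, Kumar and Garg \cite{KG01} studied range control under full observation. Under partial observation, Deng, Yang, and Qiu \cite{DYQ18} gave polynomial tests for achieving one prescribed language. They also constructed infimal superlanguages for an order that compares transition probabilities step by step. These results do not cover lower and upper bounds on the grades of whole strings under partial observation.

We ask whether graded range control is possible beyond the minimum. The degrees are combined by any continuous t-norm, the standard class of fuzzy conjunctions. Since grades are themselves estimates, we allow the specification to be missed by a tolerance. There are three contributions.

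1). We find the exact tolerance at which the range problem becomes decidable, for finite-state data over fixed finite sets of grades (Theorem \ref{Tthr}). It is the length $\Delta$ of the longest gap between idempotents of the t-norm. It is attained by rounding the required grades down to idempotents and using the supervisor of \cite{CY06}. No algorithm has a better worst-case tolerance. In particular, the minimum is the only continuous t-norm for which the exact problem is decidable.

2). The lower bound comes from an undecidable separation problem for two crisp regular languages over three events (Theorem \ref{Tgap}). For the product, almost perfect control cannot be distinguished from almost total failure. The same construction rules out approximation within any constant factor for the probabilistic supervisors of \cite{DYQ18} with pointwise bounds (Corollary \ref{Cprob}). It also gives systems on which every supervisor using finitely many degrees fails by the same margin (Theorem \ref{Tmem}).

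3). We locate the source of the difficulty (Theorem \ref{Tbd}). For every continuous t-norm, the exact problem is decidable when all controllable events are observable. Every positive tolerance is decidable when a string contains boundedly many occurrences of unobservable controllable events.

Several kinds of undecidability are already known in this area. Decentralized problems are undecidable because different agents see different projections \cite{T04,Y26}, whereas we have a single supervisor. Comparison of nondeterministic tropical automata, the logarithmic form of max-product automata, is undecidable \cite{K94}, whereas our specifications are deterministic and finite-valued and are easily compared. Non-idempotent t-norms also cause undecidability in fuzzy description logics \cite{BDP15}.

The closest result is the inapproximability of probabilistic finite automata, due to Condon and Lipton \cite{CL89} and applied to planning by Madani, Hanks, and Condon \cite{MHC03}. We reduce from it. The obstacle is that the range problem never adds up the grades of different strings. For the product it is even convex: after taking logarithms it is an infinite linear program with nonnegative coefficients. Moreover, a tolerance seems to let the supervisor ignore all small quantities. We show that repetition forces the supervisor to respect linear inequalities, up to a constant factor, at every scale. We then run the probabilistic automaton in the \emph{exponents} of very small quantities, where constant factors do no harm.

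Section II fixes the model. Section III states the results, Section IV presents the reduction, and Section V works through an example. Section VI lists some open questions. Appendix I gives a necessary and sufficient condition for solvability under the product, and Appendix II contains the proofs.

\section{Preliminaries}
We first recall the structure of continuous t-norms, then define graded supervision, and finally state the undecidability result that we use.

\subsection{Continuous t-Norms}
Write $\wedge$ and $\vee$ for minimum and maximum. A {\it continuous t-norm} is a continuous, commutative, associative, and nondecreasing operation $\otimes$ on $[0,1]$ with unit $1$. The basic examples are the minimum, the product, and the \L ukasiewicz t-norm $(\xi+\eta-1)\vee0$.

A grade $e$ is {\it idempotent} if $e\otimes e=e$. The idempotents form a closed set containing $0$ and $1$. Its complement in $[0,1]$ is a disjoint union of open intervals, which we call the {\it gaps} of $\otimes$. The following is the Mostert--Shields representation; see \cite{KMP00}.

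\begin{Fact}\label{Fms}
If $e$ is idempotent, then $\xi\otimes e=\xi\wedge e$ for all $\xi$. For each gap $(e_0,e_1)$ there is a continuous, strictly decreasing $f:[e_0,e_1]\to[0,\infty]$ with $f(e_1)=0$ such that
$$\xi\otimes\eta=f^{-1}\big((f(\xi)+f(\eta))\wedge f(e_0)\big)$$
for all $\xi,\eta\in[e_0,e_1]$.
\end{Fact}

Let $\Delta(\otimes)$ be the greatest length of a gap, or $0$ if there is none. Thus $\Delta(\otimes)=0$ only for the minimum, and $\Delta(\otimes)=1$ for the product and \L ukasiewicz t-norms.

\subsection{Graded Supervision under Partial Observation}
Let $E$ be a finite set of events, with controllable events $E_c\subseteq E$ and observable events $E_o\subseteq E$. The projection $P:E^*\to E_o^*$ erases the unobservable events, and $\epsilon$ is the empty string.

A {\it fuzzy language} is a map $\LL:E^*\to[0,1]$ with $\LL(\epsilon)=1$ and $\LL(sa)\leq\LL(s)$ for all $s\in E^*$ and $a\in E$. Its support $\supp(\LL)$ is the set of strings of positive grade, and $\subseteq$ denotes the pointwise order. We call $\LL$ {\it regular} if it has finitely many values and each is taken on a regular set. These are the languages generated by finite maxmin automata. They are given to algorithms as deterministic automata whose states are labeled by grades.

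A {\it supervisor} $S$ assigns to each observation $\omega\in E_o^*$ and event $a$ an enabling degree $S(\omega)(a)\in[0,1]$, which must be $1$ if $a\notin E_c$. It is {\it finite-state} if $S(\omega)$ is the output of a finite automaton reading $\omega$.

\begin{Def}\label{Dloop}
Put $\hS(\epsilon)=1$ and
$$\hS(sa)=\hS(s)\otimes S(P(s))(a).$$
The behavior of a plant $\LL$ under $S$ is the fuzzy language $\LL^S(s)=\LL(s)\otimes\hS(s)$.
\end{Def}

For the minimum this is the closed loop of \cite{CY06}. For the product it is the closed loop of \cite{DYQ18}, where $S$ is called a scaling-factor function. Our lower bounds concern this accumulation of enabling degrees. They do not apply to models that use the product inside the plant but keep the minimum in the closed loop.

The range problem is called the Supervisory Control Problem (SCP) in \cite{CY06}. An {\it instance} consists of $E,E_c,E_o$ and regular fuzzy languages $\LL_a\subseteq\LL_l\subseteq\LL$, which are the required behavior, the legal behavior, and the plant. For $\tau\geq0$, a {\it $\tau$-solution} is a supervisor $S$ with
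$$\LL_a(s)-\tau\leq\LL^S(s)\leq\LL_l(s)+\tau\quad\text{for all }s\in E^*.$$
A {\it solution} is a $0$-solution.

\begin{Def}\label{Dtol}
SCP is {\it decidable with tolerance $\tau$} if for each finite set $\Lambda\subseteq[0,1]$ there is an algorithm that halts on every instance with grades in $\Lambda$, accepts whenever the instance has a solution, and rejects whenever it has no $\tau$-solution.
\end{Def}

The algorithm may depend on $\otimes$, $\tau$, and $\Lambda$. Hence no computability assumption on the t-norm is needed, and a negative answer cannot be blamed on the representation of real numbers.

\subsection{Probabilistic Finite Automata}
A {\it coin automaton} has finite sets $Q$ of states and $\Sigma$ of letters, an initial state $q_0$, accepting states $F\subseteq Q$, and two maps $\delta_0,\delta_1:Q\times\Sigma\to Q$. On each letter it applies one of the two maps, chosen by a fair coin. Let $p_\epsilon$ be the indicator function of $F$, and put
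\begin{equation}\label{Ep}
p_{w\sigma}(q)=\tfrac12\,p_w(\delta_0(q,\sigma))+\tfrac12\,p_w(\delta_1(q,\sigma)).
\end{equation}
Then $p_w(q)$ is the probability of accepting the reversal of $w$ from $q$. The next result is due to Condon and Lipton \cite{CL89}, who built on work of Freivalds. For a proof with transition probabilities in $\{0,\frac12,1\}$, see \cite[Theorems 1 and 7]{R24}.

\begin{Fact}\label{Fcl}
No algorithm, given a coin automaton, distinguishes the case where $p_w(q_0)\leq1/4$ for all $w$ from the case where $p_w(q_0)\geq3/4$ for some $w$.
\end{Fact}

\section{Decidable and Undecidable Tolerances}
We begin with the reason why the method of \cite{CY06} does not extend. Let $E_3=\{0,1,c\}$, where $0$ and $1$ are observable and uncontrollable, and $c$ is unobservable and controllable.

\begin{Rem}
Let $\alpha$ be non-idempotent and let $\LL\equiv1$ on $E_3^*$. Require grade $\alpha$ for the nonempty prefixes of $c0c$. We can meet this requirement by enabling $c$ to degree $\alpha$ after the observation $\epsilon$ and fully elsewhere. We can also do so after the observation $0$ instead. A behavior contained in both resulting behaviors has $S(\epsilon)(c)\leq\alpha$ and $S(0)(c)\leq\alpha$, so it gives $c0c$ a grade at most $\alpha\otimes\alpha<\alpha$. Hence there is no least achievable superlanguage. The supervisor has to decide where to spend a limited amount of disabling.
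\end{Rem}

All our hard instances have a simple form.

\begin{Def}
A {\it specification pair} $(A,B)$ consists of regular languages over $E_3$ such that $A\neq\emptyset$ and no prefix of a string of $A$ lies in $B$. An {\it $(\alpha,\beta)$-separator} is a supervisor $S$ with $\hS\geq\alpha$ on $A$ and $\hS\leq\beta$ on $B$.
\end{Def}

A specification pair and grades $\alpha,\beta$ define an instance $I(A,B,\alpha,\beta)$ as follows.
\begin{itemize}
\item The plant is $\LL\equiv1$, which is crisp and has one state.
\item $\LL_a$ is $1$ at $\epsilon$, is $\alpha$ at the nonempty prefixes of strings of $A$, and is $0$ elsewhere.
\item $\LL_l$ is $\beta$ on $BE_3^*$ and is $1$ elsewhere.
\end{itemize}
Since $\hS$ does not increase along a string, the $\tau$-solutions of this instance are exactly the $(\alpha-\tau,\beta+\tau)$-separators.

\begin{Thm}\label{Tgap}
Let $\alpha,\alpha',\beta,\beta'$ lie in one gap of a continuous t-norm, with $\alpha'\leq\alpha$ and $\beta\leq\beta'$. No algorithm, given a specification pair, distinguishes the following cases:

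1) the pair has an $(\alpha,\beta)$-separator;

2) the pair has no $(\alpha',\beta')$-separator.
\end{Thm}
\begin{IEEEproof}Deferred to Appendix II.\end{IEEEproof}

For the product and \L ukasiewicz t-norms we may take $\alpha=\beta'=1-\eta$ and $\beta=\alpha'=\eta$ for any $\eta\in(0,1/2)$. In general, the theorem says that nothing can be resolved inside a gap. Coarser questions can be answered, and this gives the exact threshold.

\begin{Thm}\label{Tthr}
Let $\otimes$ be a continuous t-norm and $\tau\geq0$. SCP is decidable with tolerance $\tau$ if and only if $\tau\geq\Delta(\otimes)$. In that case the algorithm, whenever it accepts, returns a finite-state $\tau$-solution that satisfies the legal bound exactly.
\end{Thm}
\begin{IEEEproof}Deferred to Appendix II.\end{IEEEproof}

\begin{Rem}
In $I(A,B,\alpha,\beta)$, each language is generated by a deterministic automaton whose paths carry at most one weight different from $0$ and $1$. The lower bound therefore also holds for data given by max-$\otimes$ automata. It holds for decentralized control as well, since a second local supervisor may be given no controllable events.
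\end{Rem}

We next turn to the probabilistic DES of \cite{DYQ18}. There a language is generated by a finite deterministic automaton with a probability on each transition, and the supervisor draws the set of enabled events at random. By \cite[Theorem 1]{DYQ18}, the resulting behaviors are those of Definition \ref{Dloop} with the product.

\begin{Coro}\label{Cprob}
Fix an integer $\Gamma\geq1$, and let $\LL(s)=3^{-|s|}$ be the one-state probabilistic plant on $E_3$. No algorithm, given rational probabilistic generators for languages $\K_a\leq\K_l$, distinguishes the following cases, where all inequalities are pointwise:

1) some probabilistic supervisor gives $\K_a\leq\LL^S\leq\K_l$;

2) no probabilistic supervisor gives $\K_a/\Gamma\leq\LL^S\leq\Gamma\K_l$.
\end{Coro}
\begin{IEEEproof}
Apply Theorem \ref{Tgap} to the product with $\alpha=\beta'=1/2$ and $\alpha'=\beta=1/(2\Gamma)$. Multiply the three languages of $I(A,B,\alpha,\beta)$ by $3^{-|s|}$.
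\end{IEEEproof}

A natural response to undecidability is to search among finite-state supervisors, or to quantize the enabling degrees. Either restriction can lose almost a whole gap, however many states or levels are allowed.

\begin{Thm}\label{Tmem}
Let $\alpha,\alpha',\beta,\beta'$ be as in Theorem \ref{Tgap}. There is a specification pair that has an $(\alpha,\beta)$-separator, but for which every $(\alpha',\beta')$-separator uses infinitely many enabling degrees.
\end{Thm}
\begin{IEEEproof}Deferred to Appendix II.\end{IEEEproof}

The condition $E_c\subseteq E_o$ makes controllable and observable languages normal in \cite{CY06}. It also restores decidability here, and a weaker condition restores approximability. Call an instance {\it $k$-bounded} if each string in $\supp(\LL)$ has at most $k$ occurrences of events from $E_c\setminus E_o$.

\begin{Thm}\label{Tbd}
Let $\otimes$ be a continuous t-norm.

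1) On $0$-bounded instances, and in particular when $E_c\subseteq E_o$, SCP is decidable with tolerance $\tau=0$.

2) For each fixed $k$ and $\tau>0$, SCP is decidable with tolerance $\tau$ on $k$-bounded instances.

In both cases the algorithm returns a finite-state $\tau$-solution whenever it accepts.
\end{Thm}
\begin{IEEEproof}Deferred to Appendix II.\end{IEEEproof}

\section{Test Systems}
This section describes the reduction behind Theorems \ref{Tgap} and \ref{Tmem}. By Fact \ref{Fms}, disabling within a gap behaves like an additive cost, so we first work with costs and with arbitrary alphabets.

Let $O$ and $H$ be disjoint finite sets of observable and hidden events, and let $P$ erase $H$. A {\it cost assignment} is a map $x:O^*\times H\to[0,\infty]$. The cost $x(s)$ of $s\in(O\cup H)^*$ is the sum of $x(P(t),h)$ over all prefixes $th$ of $s$ with $h\in H$.

A range specification only compares the cost of a string with a constant. We want to compare the costs of two strings with each other.

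\begin{Def}
A {\it test system} consists of alphabets $O$ and $H$, a set $M\subseteq O$ of end markers, an event $u\in H$, and regular languages
$$\U,\V\subseteq((O\setminus M)\cup H)^*M$$
that $P$ maps bijectively onto the same set $\T$. For a {\it test} $\theta\in\T$, let $U_\theta\in\U$ and $V_\theta\in\V$ be the strings with projection $\theta$.

An {\it exact solution} is a cost assignment $x$, never equal to $\infty$, such that $x(\epsilon,u)=1$ and
$$x(U_\theta)\leq x(V_\theta)\leq2\quad\text{for all }\theta\in\T.$$
For an integer $C\geq2$, a {\it $C$-relaxed solution} is a cost assignment $x$ such that $x(\epsilon,u)>0$ and
$$x(U_\theta)<\infty,\quad x(U_\theta)\leq C\,x(V_\theta)\quad\text{for all }\theta\in\T.$$
\end{Def}

A relaxed solution has no additive slack. It must respect each test up to the factor $C$, however small the two costs are.

To enforce this, we let the plant run one test after another. A required string collects the left sides of the tests, and an illegal string collects the right sides. The supervisor must keep spending until the illegal string is suppressed. A tiny violation is then dangerous, because the plant can keep selecting violated tests.

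\begin{Prop}\label{Prounds}
Given a test system, add an observable event $\sharp$ and put
$$A_0=\U^*,\qquad B_0=\V^*u\sharp.$$

1) If the system has an exact solution, then some cost assignment is at most $2$ on $A_0$ and at least $1$ on $B_0$.

2) Let $R\subseteq[0,\infty]$ be closed. If some cost assignment with values in $R$ is at most $C/2$ on $A_0$ and at least $1$ on $B_0$, then the system has a $C$-relaxed solution with values in $R$.
\end{Prop}
\begin{IEEEproof}Deferred to Appendix II.\end{IEEEproof}

The next step returns to grades and to three events.

\begin{Prop}\label{Pgrades}
Let $\alpha,\alpha',\beta,\beta'$ be as in Theorem \ref{Tgap}. There are an integer $C\geq2$ and an algorithm that converts each test system into a specification pair with the following properties.

1) If the system has an exact solution, then the pair has an $(\alpha,\beta)$-separator.

2) If the pair has an $(\alpha',\beta')$-separator, then the system has a $C$-relaxed solution. If the separator uses finitely many degrees, this solution can be chosen to take finitely many values.
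\end{Prop}
\begin{IEEEproof}Deferred to Appendix II.\end{IEEEproof}

It remains to compute with tests, although each test may be wrong by the factor $C$. We represent a probability $p$ by the cost $C^{-4mp}$, where the plant chooses $m$. The average in (\ref{Ep}) becomes a geometric mean, and an error by a constant factor changes $p$ by only $O(1/m)$. Being at most a geometric mean is a convex condition, and infinitely many linear tests enforce it up to a constant factor. The correspondence between geometric means and random moves is familiar from the work of Allamigeon, Gaubert, and Skomra on nonarchimedean semidefinite programs \cite{AGS18}.

\begin{Prop}\label{Psim}
From an integer $C\geq2$ and a coin automaton one can compute a test system with the following properties.

1) If $p_w(q_0)\leq1/4$ for all $w$, it has an exact solution.

2) If $p_w(q_0)\geq3/4$ for some $w$, it has no $C$-relaxed solution.
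\end{Prop}
\begin{IEEEproof}Deferred to Appendix II.\end{IEEEproof}

\section{An Illustrative Example}
We exhibit a system that can be controlled almost perfectly under the product, but not by any finite-state supervisor. The plant generates all strings over five events. The event $c$ is unobservable and controllable. The events $d,\$_1,\$_2,\sharp$ are observable and uncontrollable.

For an integer $C\geq2$, put $K=2C$ and consider the test system with $u=c$ and
\begin{equation}\label{Eex}
\begin{aligned}
\U&=d^*d\,c^K\$_1\;\cup\;d^*c\,d\,\$_2,\\
\V&=d^*c\,d\,\$_1\;\cup\;d^*d\,c^K\$_2.
\end{aligned}
\end{equation}
Write $x_m=x(d^m,c)$. The tests say that $Kx_{m+1}\leq x_m$ and $x_m\leq Kx_{m+1}$, so $x_m=K^{-m}$ gives an exact solution. A $C$-relaxed solution satisfies $0<x_0<\infty$ and
$$x_m/(CK)\leq x_{m+1}\leq x_m/2.$$
It therefore takes infinitely many values.

Now take $C=10^6$. The required strings are those of $A_0=\U^*$. The illegal strings are obtained from $B_0=\V^*c\sharp$ by replacing each $c$ with $c^{1000}$. Let $x$ be the assignment from Proposition \ref{Prounds}.1), and enable $c$ after the observation $\omega$ to degree $\exp(-x(\omega,c)/200)$. Every required string then has grade at least $e^{-0.01}>0.99$, and every illegal string has grade at most $e^{-5}<0.01$.

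Suppose that a supervisor $S$ with finitely many degrees meets a far weaker goal: required strings have grade at least $0.01$, and illegal strings at most $0.99$. Put $x(\omega,c)=-10^5\ln S(\omega)(c)$. This assignment is at most $10^5\ln100<C/2$ on $A_0$, and at least $-100\ln0.99>1$ on $B_0$. Proposition \ref{Prounds}.2) gives a $C$-relaxed solution with finitely many values, which is impossible.

Informally, a quantized supervisor must leave the geometric progression somewhere in each round. The plant ends the round at that point with the appropriate marker, and the errors add up.

\section{Conclusion}
We have determined the best tolerance with which range control under partial observation can be decided when enabling degrees accumulate by a continuous t-norm. It is the length of the longest gap between idempotents, and the minimum-based construction of \cite{CY06} already attains it. For the product, the problem is linear in logarithmic coordinates and yet admits no nontrivial approximation. Useful algorithms for such models must therefore restrict the instances, for example as in Theorem \ref{Tbd}.

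Three questions about the product remain open here. Does every solvable instance have a computable $\tau$-solution for each $\tau>0$? Is it decidable whether a specification pair has an $(\alpha,\beta)$-separator for some $\alpha>0$ and $\beta<1$? What happens when there is only one observable event?

\appendices
\section{Solvability under the Product}
The observability condition of \cite{CY06} compares two strings at a time. For the range problem under the product, its place is taken by a comparison of two finite families of strings.

For $s\in E^*$, $\omega\in E_o^*$, and $a\in E_c$, let $n_s(\omega,a)$ be the number of prefixes $ta$ of $s$ with $P(t)=\omega$. Thus $n_s$ counts how often $s$ uses each decision of the supervisor.

\begin{Thm}\label{Tdual}
Let $\otimes$ be the product, and let $\LL_a\subseteq\LL_l\subseteq\LL$ be fuzzy languages, not necessarily regular. A supervisor with $\LL_a\subseteq\LL^S\subseteq\LL_l$ exists if and only if
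\begin{equation}\label{Edual}
\prod_{i}\frac{\LL_a(s_i)}{\LL(s_i)}\leq\prod_{j}\frac{\LL_l(t_j)}{\LL(t_j)}
\end{equation}
for all finite families $s_i\in\supp(\LL_a)$ and $t_j\in\supp(\LL)$ such that $\sum_jn_{t_j}\leq\sum_in_{s_i}$ pointwise. The families may be empty and may contain repetitions.
\end{Thm}
\begin{IEEEproof}Deferred to Appendix II.\end{IEEEproof}

For regular data with rational grades, unsolvability thus always has a finite certificate that can be checked. By Theorem \ref{Tgap}, no computable function of the instance bounds the size of the smallest certificate.

\section{Proofs}
We first extend the function $f$ of Fact \ref{Fms} to all grades.

\begin{Lem}\label{Lphi}
Let $(e_0,e_1)$ be a gap, and put $\varphi(\xi)=f((\xi\vee e_0)\wedge e_1)$. For all $\xi,\eta\in[0,1]$,
$$\varphi(\xi\otimes\eta)=(\varphi(\xi)+\varphi(\eta))\wedge f(e_0).$$
If $\gamma\in(e_0,e_1)$, then $\xi\geq\gamma$ is equivalent to $\varphi(\xi)\leq f(\gamma)$, and $\xi\leq\gamma$ is equivalent to $\varphi(\xi)\geq f(\gamma)$.
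\end{Lem}
\begin{IEEEproof}
Assume $\xi\leq\eta$. If $\xi\leq e_0$, both sides equal $f(e_0)$. If $\xi\geq e_1$, then $\xi\otimes\eta\geq e_1$ and both sides are $0$. If $\xi<e_1\leq\eta$, then $\xi\geq\xi\otimes\eta\geq\xi\otimes e_1=\xi$ and $\varphi(\eta)=0$. The remaining case is Fact \ref{Fms}. The equivalences hold because $f$ is strictly decreasing.
\end{IEEEproof}

\vspace{0.2cm}{\it Proof of Proposition \ref{Prounds}:}

1): Let $x_0$ be an exact solution, and write $\xi^+=\xi\vee0$. For a sequence of tests $\theta_1,\theta_2,\ldots$ define $b_0=0$ and
$$b_{k+1}=b_k+(1-b_k)^+\,x_0(V_{\theta_{k+1}}).$$
If $b_k\leq1$, then $b_{k+1}\leq2-b_k$. Otherwise $b_{k+1}=b_k$. Hence $b_k\leq2$ for all $k$.

An observation has at most one factorization $\theta_1\cdots\theta_k\nu$ with $\theta_i\in\T$ and $\nu\in(O\setminus M)^*$, because each test has exactly one marker, at its end. On such observations put
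$$x(\theta_1\cdots\theta_k\nu,h)=(1-b_k)^+\,x_0(\nu,h),$$
and put $x=0$ elsewhere. Then
$$x(U_{\theta_1}\cdots U_{\theta_k})\leq x(V_{\theta_1}\cdots V_{\theta_k})=b_k\leq2$$
and $x(V_{\theta_1}\cdots V_{\theta_k}u\sharp)=b_k+(1-b_k)^+\geq1$.

2): Let $x$ be the given assignment. For $\omega=\theta_1\cdots\theta_k\in\T^*$, let $U_\omega$ and $V_\omega$ be the corresponding concatenations, and put
$$D(\omega)=x(U_\omega)-C\,x(V_\omega)\in[-\infty,C/2].$$
Since $D(\epsilon)=0$, the supremum $D^*$ of $D$ lies in $[0,C/2]$. For each $n\geq1$ choose $\omega_n\in\T^*$ with $D(\omega_n)\geq(D^*-1/n)^+$, and define $x_n(\nu,h)=x(\omega_n\nu,h)$.

From $D(\omega_n)\geq0$ and $x(U_{\omega_n})\leq C/2$ we get $x(V_{\omega_n})\leq1/2$. Since $V_{\omega_n}u\sharp\in B_0$, it follows that $x_n(\epsilon,u)\geq1/2$. For each test $\theta$ we have $x_n(U_\theta)\leq C/2$, since $U_{\omega_n}U_\theta\in A_0$. We also have
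$$x_n(U_\theta)-C\,x_n(V_\theta)=D(\omega_n\theta)-D(\omega_n)\leq1/n.$$
The set $R$ is compact and $O^*\times H$ is countable, so a subsequence of $(x_n)$ converges pointwise to an assignment with values in $R$. The cost of a string is a finite sum, and addition is continuous on $[0,\infty]$. The limit is therefore a $C$-relaxed solution.\hfill$\blacksquare$

\vspace{0.2cm}{\it Proof of Proposition \ref{Pgrades}:}
Let $(e_0,e_1)$ be the gap, with $f$ and $\varphi$ as in Lemma \ref{Lphi}. The values of $f$ at $\alpha,\alpha',\beta,\beta'$ lie strictly between $0$ and $f(e_0)$. Fix integers
$$j\geq\frac{2f(\beta)}{f(\alpha)},\qquad C\geq2\vee\frac{2jf(\alpha')}{f(\beta')}.$$
They do not depend on the test system.

Given a test system, form $A_0$ and $B_0$ as in Proposition \ref{Prounds}. Write $H=\{h_1,\ldots,h_n\}$, and choose an injective code $\kappa$ of $O\cup\{\sharp\}$ by binary words of equal length. Each string of $A_0\cup B_0$ is a concatenation of segments $wo$ with $w\in H^*$ and $o\in O\cup\{\sharp\}$. Replace such a segment with
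$$c^{k_1}0\,c^{k_2}0\cdots c^{k_n}0\,\kappa(o),$$
where $k_i$ is the number of occurrences of $h_i$ in $w$. Let $A$ be the image of $A_0$. Let $B$ be the image of $B_0$, with each $c$ further replaced by $c^j$.

Since $P$ is injective on $\U$ and $\V$, pumping bounds the lengths of the words $w$ by the sizes of their automata. The replacement is thus performed by a finite transducer, and $A$ and $B$ are effectively regular. The projection of an encoded string consists of equally long blocks $0^n\kappa(o)$. The block of $\sharp$ occurs in every string of $B$ and in no string of $A$. Hence $(A,B)$ is a specification pair.

For $\omega=o_1\cdots o_k$ put
$$\iota(\omega,h_i)=0^n\kappa(o_1)\cdots0^n\kappa(o_k)\,0^{i-1}.$$
The map $\iota$ is injective. An occurrence of $h_i$ after the observation $\omega$ is encoded by occurrences of $c$ after the observation $\iota(\omega,h_i)$. For a supervisor $S$ on $E_3$ define
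$$x_S(\omega,h)=\varphi\big(S(\iota(\omega,h))(c)\big).$$
If $s'$ is the encoding of $s$, Lemma \ref{Lphi} gives
\begin{equation}\label{Ecode}
\varphi(\hS(s'))=
\begin{cases}
x_S(s)\wedge f(e_0),&s\in A_0,\\
(j\,x_S(s))\wedge f(e_0),&s\in B_0.
\end{cases}
\end{equation}

1): Take $x$ from Proposition \ref{Prounds}.1). Since $\iota$ is injective and $\varphi$ maps onto $[0,f(e_0)]$, we can choose $S$ with $x_S=(f(\alpha)x/2)\wedge f(e_0)$. Truncating individual costs at $f(e_0)$ does not change the right side of (\ref{Ecode}). Thus $\varphi(\hS)\leq f(\alpha)$ on $A$, and $\varphi(\hS)\geq(jf(\alpha)/2)\wedge f(e_0)\geq f(\beta)$ on $B$. By Lemma \ref{Lphi}, $S$ is an $(\alpha,\beta)$-separator.

2): Let $S$ be an $(\alpha',\beta')$-separator. Since $f(\alpha')<f(e_0)$, equation (\ref{Ecode}) gives $x_S\leq f(\alpha')$ on $A_0$ and $j\,x_S\geq f(\beta')$ on $B_0$. The assignment $j\,x_S/f(\beta')$ is therefore at most $C/2$ on $A_0$ and at least $1$ on $B_0$. Apply Proposition \ref{Prounds}.2), taking for $R$ the closure of its set of values. This set is finite if $S$ uses finitely many degrees.\hfill$\blacksquare$

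\vspace{0.2cm}{\it Proof of Proposition \ref{Psim}:}
The observable events are the letters of $\Sigma$, a letter $d$, letters $g_{q,i}$ for $q\in Q$ and $i\in\{0,1\}$, and end markers. The hidden events are $u,v,y,z$, and $r_q$ for $q\in Q$. Write $h[\omega]$ for $x(\omega,h)$.

For all $m\geq0$, $w\in\Sigma^*$, and $q\in Q$ we impose
\begin{align}
v[\epsilon]&\leq u[\epsilon],\tag{T1}\\
u[d^m]&\leq C\,u[d^{m+1}],\tag{T2}\\
C^4\,v[d^{m+1}]&\leq v[d^m],\tag{T3}\\
r_q[d^m]&\leq\begin{cases}v[d^m],&q\in F,\\u[\epsilon],&q\notin F,\end{cases}\tag{T4}\\
u[d^m]&\leq r_{q_0}[d^mw].\tag{T5}
\end{align}
Next let $q\in Q$, $\sigma\in\Sigma$, and $i\in\{0,1\}$. Abbreviate $g=g_{q,i}$, $q'=\delta_i(q,\sigma)$, and $q''=\delta_{1-i}(q,\sigma)$. For all $\nu\in d^*\Sigma^*$ and $N\geq1$ we impose
\begin{align}
y[\nu\sigma g^N]&\leq r_{q'}[\nu],\tag{T6}\\
\sum_{k=1}^Nz[\nu\sigma g^k]&\leq r_{q''}[\nu],\tag{T7}\\
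r_q[\nu\sigma]&\leq\sum_{k=1}^Ny[\nu\sigma g^k]+z[\nu\sigma g^N].\tag{T8}
\end{align}
The two sides of these inequalities are the costs of the strings in the following regular languages, where $W=d^*\Sigma^*$.
\begin{center}
\begin{tabular}{lll}
&left side&right side\\\hline
(T1)&$v$&$u$\\
(T2)&$d^*u\,d$&$d^*d\,u^C$\\
(T3)&$d^*d\,v^{C^4}$&$d^*v\,d$\\
(T4), $q\in F$&$d^*r_q$&$d^*v$\\
(T4), $q\notin F$&$d^*r_q$&$u\,d^*$\\
(T5)&$d^*u\,\Sigma^*$&$Wr_{q_0}$\\
(T6)&$W\sigma g^+y$&$Wr_{q'}\sigma g^+$\\
(T7)&$W\sigma(gz)^+$&$Wr_{q''}\sigma g^+$\\
(T8)&$W\sigma r_qg^+$&$W\sigma(gy)^+z$
\end{tabular}
\end{center}
In each row, $P$ maps both languages bijectively onto the same set. Append a separate end marker for each row and each choice of the parameters $q,\sigma,i$ that occur in it. The unions of the two columns are then the languages $\U$ and $\V$ of a test system.

1): Suppose that $p_w(q_0)\leq1/4$ for all $w$. Put
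$$u[d^m]=C^{-m},\quad v[d^m]=C^{-4m},\quad r_q[d^mw]=C^{-4mp_w(q)}.$$
Then (T1)--(T4) hold with equality, and (T5) holds by assumption. All their right sides are at most $1$.

For (T6)--(T8), write $\rho=r_q[\nu\sigma]$, $\rho'=r_{q'}[\nu]$, and $\rho''=r_{q''}[\nu]$. These numbers lie in $(0,1]$, and $\rho^2=\rho'\rho''$ by (\ref{Ep}). Let $n=\lceil\rho/\rho'\rceil$. For $k\geq1$ put
$$y[\nu\sigma g^k]=\begin{cases}\rho',&k\leq n,\\0,&k>n,\end{cases}\qquad
z[\nu\sigma g^k]=\begin{cases}\rho,&k<n,\\0,&k\geq n.\end{cases}$$
These definitions do not conflict, because $\nu\sigma g^k$ determines $\nu,\sigma,q,i,k$. Set all remaining costs to $0$.

Inequality (T6) is immediate. The left side of (T7) is at most $(n-1)\rho\leq\rho^2/\rho'=\rho''$. If $N<n$, the right side of (T8) is $N\rho'+\rho$, which lies in $[\rho,2\rho]$. If $N\geq n$, it is $n\rho'$, which lies in $[\rho,\rho+\rho']$. So every test holds with right side at most $2$, and we have an exact solution.

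2): Suppose that $x$ is a $C$-relaxed solution. Then (T1)--(T8) hold with an extra factor $C$ on the right. Every cost occurring in them also occurs on some left side, and so is finite. By scaling we may assume $u[\epsilon]=1$. From (T1)--(T4) we obtain
\begin{equation}\label{Einit}
\begin{gathered}
u[d^m]\geq C^{-2m},\qquad v[d^m]\leq C^{1-3m},\\
r_q[d^m]\leq C^{2-3mp_\epsilon(q)}.
\end{gathered}
\end{equation}

Fix $\nu,\sigma,q$, and define $\rho,\rho',\rho''$ as above, choosing $i$ so that $\rho'\leq\rho''$. By (T8) and (T6),
$$\rho\leq C^2N\rho'+C\,z[\nu\sigma g^N]\quad\text{for all }N\geq1.$$
Average over $N=1,\ldots,n$ and use (T7). This gives
$$\rho\leq C^2\big(n\rho'+\rho''/n\big)\quad\text{for all }n\geq1.$$
If $\rho'=0$, letting $n\to\infty$ shows that $\rho=0$. Otherwise take $n=\lceil\sqrt{\rho''/\rho'}\,\rceil$, which is at most $2\sqrt{\rho''/\rho'}$. In both cases $\rho\leq3C^2\sqrt{\rho'\rho''}$, that is,
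\begin{equation}\label{Emean}
r_q[\nu\sigma]\leq3C^2\sqrt{r_{\delta_0(q,\sigma)}[\nu]\;r_{\delta_1(q,\sigma)}[\nu]}.
\end{equation}

By (\ref{Ep}), (\ref{Einit}), (\ref{Emean}), and induction on $|w|$,
$$r_q[d^mw]\leq(3C^2)^{|w|}\,C^{2-3mp_w(q)}$$
for all $m$, $w$, and $q$. Now let $p_w(q_0)\geq3/4$. Then (T5) yields
$$C^{-2m}\leq u[d^m]\leq C\,r_{q_0}[d^mw]\leq(3C^2)^{|w|}\,C^{3-9m/4}.$$
Thus $C^{m/4}\leq C^3(3C^2)^{|w|}$ for every $m$, which is impossible for fixed $w$.\hfill$\blacksquare$

\vspace{0.2cm}{\it Proof of Theorem \ref{Tgap}:}
Take $C$ from Proposition \ref{Pgrades}. Given a coin automaton, build the test system of Proposition \ref{Psim} for this $C$, and convert it into a specification pair. If $p_w(q_0)\leq1/4$ for all $w$, the pair has an $(\alpha,\beta)$-separator. If $p_w(q_0)\geq3/4$ for some $w$, it has no $(\alpha',\beta')$-separator. An algorithm distinguishing these cases would contradict Fact \ref{Fcl}.\hfill$\blacksquare$

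\vspace{0.2cm}{\it Proof of Theorem \ref{Tthr}:}
Suppose first that $\tau<\Delta(\otimes)$. Choose a gap $(e_0,e_1)$ longer than $\tau$, and grades $\alpha\in(e_0+\tau,e_1)$ and $\beta\in(e_0,e_1-\tau)$. Then $\alpha'=\alpha-\tau$ and $\beta'=\beta+\tau$ lie in the same gap. An algorithm with tolerance $\tau$ for $\Lambda=\{0,\alpha,\beta,1\}$, applied to $I(A,B,\alpha,\beta)$, would contradict Theorem \ref{Tgap}.

Now suppose that $\tau\geq\Delta(\otimes)$. Let $e(\xi)$ be the greatest idempotent not exceeding $\xi$. Then $e$ is nondecreasing and $e(\xi)\geq\xi-\tau$. Following the construction in \cite[Theorem 1]{CY06}, define for $a\in E_c$
$$S_0(\omega)(a)=\max\{e(\LL_a(sa)):P(s)=\omega\}.$$
The observations at which this degree reaches a given value form the projection of a regular language. Hence $S_0$ is finite-state and can be constructed. Its degrees are idempotent, so $\LL^{S_0}(s)$ is the minimum of $\LL(s)$ and the degrees met along $s$. In particular, $\LL^{S_0}$ is regular. The algorithm accepts if and only if $\LL^{S_0}\subseteq\LL_l$. This test uses only the map $e$ on $\Lambda$ and the order on finitely many fixed grades.

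Suppose that $S$ is a solution. Then $S(P(s))(a)\geq\LL^S(sa)\geq\LL_a(sa)$ for all $s$ and $a$, so $S_0\leq S$ pointwise. Thus $\LL^{S_0}\subseteq\LL^S\subseteq\LL_l$, and the algorithm accepts.

Conversely, for every prefix $ta$ of a string $s$ we have $S_0(P(t))(a)\geq e(\LL_a(ta))\geq e(\LL_a(s))$. Also $\LL(s)\geq\LL_a(s)$. Therefore
$$\LL^{S_0}(s)\geq e(\LL_a(s))\geq\LL_a(s)-\tau.$$
If the algorithm accepts, $S_0$ is thus a $\tau$-solution that satisfies the legal bound exactly.\hfill$\blacksquare$

\vspace{0.2cm}{\it Proof of Theorem \ref{Tmem}:}
Take $C$ from Proposition \ref{Pgrades}. As shown in Section V, the test system (\ref{Eex}) has an exact solution, and each of its $C$-relaxed solutions takes infinitely many values. The pair obtained from it by Proposition \ref{Pgrades} has the stated properties.\hfill$\blacksquare$

\vspace{0.2cm}{\it Proof of Theorem \ref{Tbd}:}
For a supervisor $S$, let $\Phi$ be the restriction of $\hS$ to $E_o^*$. Call the degrees $S(\omega)(a)$ with $a\in E_c\setminus E_o$ {\it hidden}. For $s\in\supp(\LL)$,
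\begin{equation}\label{Efac}
\LL^S(s)=\LL(s)\otimes\Phi(P(s))\otimes\xi_1\otimes\cdots\otimes\xi_j,
\end{equation}
where $\xi_1,\ldots,\xi_j$ are the hidden degrees met along $s$, and $j\leq k$.

We have $\Phi(\epsilon)=1$ and $\Phi(\omega a)\leq\Phi(\omega)$, with equality if $a\notin E_c$. Conversely, every map $\Phi:E_o^*\to[0,1]$ with these properties, together with any hidden degrees, comes from a supervisor. This is because the continuous map $\xi\mapsto\gamma\otimes\xi$ takes every value in $[0,\gamma]$.

Let $D\subseteq[0,1]$ be finite and contain $0$ and $1$. Call $S$ a {\it $D$-supervisor} if $\Phi$ and the hidden degrees take values in $D$. Rounding them down to $D$ preserves the properties of $\Phi$. It therefore turns any $S$ into a $D$-supervisor $S'$ with $\LL^{S'}\subseteq\LL^S$.

In case 1), let $D$ contain, for all $\lambda\geq\mu$ in $\Lambda$, the least $\gamma$ with $\lambda\otimes\gamma\geq\mu$. By (\ref{Efac}) with $j=0$, if $S$ is a solution, so is $S'$. In case 2), the $(k+2)$-fold operation $\otimes$ is uniformly continuous. We can thus choose $D$, independently of the instance, so that $\LL^{S'}\geq\LL^S-\tau$. In both cases it suffices to decide whether some $D$-supervisor is a $\tau$-solution.

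This is a finite safety game. Take one deterministic automaton that outputs $\LL$, $\LL_a$, and $\LL_l$. The {\it record} of $s\in\supp(\LL)$ consists of the state reached by $s$ and the tuple $(\xi_1,\ldots,\xi_j)$. The position at an observation $\omega$ consists of $\Phi(\omega)$ and the set of records of those $s\in\supp(\LL)$ with $P(s)=\omega$ that are empty or end in an observable event.

At each position, the supervisor chooses in $D$ the hidden degrees and admissible values $\Phi(\omega a)$ for $a\in E_o$. This determines the records of all strings of $\supp(\LL)$ with projection $\omega$. The choice is safe if the value (\ref{Efac}) for each of these records satisfies both bounds within $\tau$. The opponent then chooses $a\in E_o$, which determines the next position. Strings outside $\supp(\LL)$ satisfy the bounds automatically.

There are finitely many positions and choices. Safety is read from a finite table that depends only on $\otimes,\Lambda,D,k,\tau$. The winning strategies correspond to the $D$-supervisors that are $\tau$-solutions. A finite safety game is decidable, and a positional winning strategy can be computed when the game is won. Such a strategy gives a finite-state supervisor.\hfill$\blacksquare$

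\vspace{0.2cm}{\it Proof of Theorem \ref{Tdual}:}
The value $\hS(s)$ is the product of the degrees $S(\omega)(a)$, each taken $n_s(\omega,a)$ times. If $\sum_jn_{t_j}\leq\sum_in_{s_i}$, then $\prod_i\hS(s_i)\leq\prod_j\hS(t_j)$. For a solution $S$ this implies (\ref{Edual}).

Conversely, assume the condition. The supervisors form a compact space in the product topology, and each bound on $\LL^S(s)$ defines a closed subset. It is therefore enough to meet the lower bounds on a finite set $A\subseteq\supp(\LL_a)$ and the upper bounds on a finite set $B\subseteq\supp(\LL)$.

Let $X$ be the finite set of pairs $(\omega,a)$ with $n_s(\omega,a)>0$ for some $s\in A$. Give degree $0$ to all other pairs in $E_o^*\times E_c$. Any string of $B$ that uses such a pair now satisfies its bound, and we delete it. For each remaining $t$, the vector $n_t$ is at most a multiple of $\sum_{s\in A}n_s$, so (\ref{Edual}) gives $\LL_l(t)>0$.

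Put $\lambda_s=\ln(\LL(s)/\LL_a(s))$ and $\mu_t=\ln(\LL(t)/\LL_l(t))$. Writing the degrees on $X$ as $e^{-x}$, we need $x\in[0,\infty)^X$ with
$$\langle n_s,x\rangle\leq\lambda_s\ \ (s\in A),\qquad\langle n_t,x\rangle\geq\mu_t\ \ (t\in B).$$
If there is no such $x$, Farkas' lemma gives $y_s,z_t\geq0$ with
$$\sum_tz_tn_t\leq\sum_sy_sn_s,\qquad\sum_sy_s\lambda_s<\sum_tz_t\mu_t.$$
The nonnegative solutions of the first inequality form a rational polyhedral cone, which is generated by integer vectors. One of these generators satisfies the second inequality. Using its entries as multiplicities gives two families that violate (\ref{Edual}), a contradiction.\hfill$\blacksquare$

\end{document}
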